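\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{The Hierarchy of Less Noisy Quantum Channels Is Strict}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum channel is level-$n$ less noisy if, over $n$ uses, the receiver learns at least as much as the environment about every classical variable. We separate every level from the next. For each $n$ we give a channel with a qubit input and a five-dimensional output whose private information is exactly zero on $n$ uses and whose coherent information is positive on $n+1$ uses. When the dimension may grow, a channel with zero private information on $n$ uses can have arbitrarily large quantum capacity. No finite level implies additivity: for each $n$ there is a level-$n$ less noisy channel with a two-qubit input whose quantum capacity exceeds its single-letter coherent information. Finally, there is an informationally degradable channel that is not level-2 less noisy, so informational degradability is not preserved by tensor products. The proofs rest on reverse-type data processing inequalities for flagged channels.
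\end{abstract}

\tableofcontents

\section{Introduction}

The relative entropy $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$ never increases under a quantum channel. This data processing inequality (DPI) is refined by the contraction coefficient and by the relative expansion coefficient of Belzig, Gao, Smith and Wu \cite{BGSW},
\[
\eta_{\mc N}=\sup_{\rho,\sigma}\frac{D(\mc N(\rho)\|\mc N(\sigma))}{D(\rho\|\sigma)},\qquad
\check\eta_{\mc N,\mc M}=\inf_{\rho,\sigma}\frac{D(\mc N(\rho)\|\mc N(\sigma))}{D(\mc M(\rho)\|\mc M(\sigma))}.
\]
Here $\supp\rho\subseteq\supp\sigma$ and the denominators are non-zero. A lower bound on $\check\eta_{\mc N,\mc M}$ is a reverse-type DPI.

For capacities, the relevant comparison is between a channel $\Psi$ and its complement $\Psi^c$. One calls $\Psi$ \emph{level-$n$ less noisy} if $\check\eta_{\Psi^{\otimes n},(\Psi^c)^{\otimes n}}\ge1$. Equivalently, the coherent information of $\Psi^{\otimes n}$ is concave, or the private information $P^{(1)}((\Psi^c)^{\otimes n})$ is zero. Writing $\mathrm{LN}_n$ for this class, we have
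\begin{equation}\label{eq:hierarchy}
\mathrm{LN}_1\supseteq\mathrm{LN}_2\supseteq\cdots\supseteq\bigcap_n\mathrm{LN}_n\supseteq\{\text{degradable channels}\}.
\end{equation}
Channels in the intersection are called regularized less noisy. Watanabe \cite{Wat} showed that their quantum capacity $Q$ equals the single-letter coherent information $Q^{(1)}$. The same holds for informationally degradable channels \cite{CLS}.

These classes were studied in \cite{HRS}. The problem of separating them was taken up in \cite{BGSW}, where a non-degradable channel in $\mathrm{LN}_1$ was constructed. This leaves the question of what a finite level is worth. Does it force the next level? Does it limit the capacity of the environment, or imply additivity? We answer all three questions negatively.

\begin{theorem}[cf.\ Theorem \ref{thm:qubit}]\label{intro:qubit}
For every $n\ge1$ there is a channel $\Psi$ with input, output and environment dimensions $2$, $4$ and $5$ such that
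\[
P^{(1)}\big((\Psi^c)^{\otimes n}\big)=0\qquad\text{and}\qquad Q^{(1)}\big((\Psi^c)^{\otimes(n+1)}\big)>0 .
\]
In particular, $\mathrm{LN}_n\ne\mathrm{LN}_{n+1}$ for every $n$.
\end{theorem}

The channel is a flagged mixture of the identity and a depolarizing channel. The rate that the proof gives is very small. In larger dimensions, the capacity hidden from the first $n$ levels can be extensive.

\begin{theorem}[cf.\ Section \ref{sec:large}]\label{intro:large}
For every $n\ge1$ there are $c_n>0$ and level-$n$ less noisy channels $\Psi$ of arbitrarily large input dimension $d_A$ such that $Q(\Psi^c)\ge c_n\ln d_A$.
\end{theorem}

The next result concerns the capacity of the less noisy channel itself.

\begin{theorem}[cf.\ Section \ref{sec:nonadd}]\label{intro:nonadd}
For every $n\ge1$ there is a level-$n$ less noisy channel $\Theta$, with input dimension $4$ and output dimension $12$, such that
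\[
\tfrac1kQ^{(1)}(\Theta^{\otimes k})=Q^{(1)}(\Theta)<Q(\Theta),\qquad 1\le k\le n .
\]
\end{theorem}

Hence no finite level implies informational degradability. In the other direction, informational degradability implies level 1. Smith and Wu \cite[Section III-B and Remark III.4]{SW} asked how it compares with the regularized less noisy property, and whether it is preserved by tensor powers.

\begin{theorem}[cf.\ Section \ref{sec:ID}]\label{intro:ID}
There is an informationally degradable channel $\Phi$ with input dimension $11$ that is not level-2 less noisy. In particular, $\Phi\otimes\Phi$ is not informationally degradable.
\end{theorem}

We now compare these statements with earlier work. Zhu and Wang \cite{ZW1} showed that the last inclusion in \eqref{eq:hierarchy} is strict. Superactivation of private capacity \cite{ZW2,GHE,Hir} separates $\mathrm{LN}_1$ from $\mathrm{LN}_2$, by taking a direct sum of the two channels involved. To our knowledge, the higher levels had not been separated.

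Cubitt et al.\ \cite{CEM} found channels with positive quantum capacity and zero \emph{coherent} information on $n$ uses, in dimensions growing with $n$. Bhalerao et al.\ \cite{BLL} recently obtained this for qubit depolarizing channels. Their proof goes through an ensemble with positive private information on the same $n$ uses. Theorem \ref{intro:qubit} makes the private information vanish as well, which is stronger since $0\le Q^{(1)}\le P^{(1)}$, and it prescribes the first useful block length exactly. Superadditivity of private information at arbitrary block lengths is known from \cite{ES,BLL}, where the private information is positive throughout. Das \cite{Das} constructed superadditive channels that obey a relative entropy comparison at the optimal input, but those channels are not less noisy.

All four constructions follow the strategy of \cite[Proposition 6.1]{BGSW}. A degradable channel whose advantage over its environment obeys a reverse-type DPI can absorb a small flagged perturbation in the environment's favor. We choose channels for which the advantage is strict at every block length but degenerates as the block length grows. In Theorem \ref{intro:ID}, it degenerates upon conditioning on a quantum system.

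Section \ref{sec:prelim} collects the known facts that we use. Section \ref{sec:compare} proves the comparison criteria. Sections \ref{sec:qubit}--\ref{sec:ID} prove the four theorems, and Section \ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum channels and flagged mixtures}

All systems are finite dimensional and logarithms are natural. An isometry $V:A\to B\otimes E$ defines a channel $\mc N=\tr_E V(\cdot)V^\dagger$ and its complement $\mc N^c=\tr_BV(\cdot)V^\dagger$. We call the holders of $B$ and $E$ Bob and Eve, and we omit identity maps on reference systems.

The flagged mixture $\bigoplus_ip_i\mc N_i$ maps $\rho$ to $\bigoplus_ip_i\mc N_i(\rho)$. Its complement is $\bigoplus_ip_i\mc N_i^c$. Relative entropy, mutual information and coherent information of a flagged mixture are the averages of their values on the branches. Our basic family is
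\begin{equation}\label{eq:Psi}
\Psi_{p,\mc N}=p\id\oplus\,(1-p)\mc N,\qquad \Psi_{p,\mc N}^c=p\tr\oplus\,(1-p)\mc N^c,\qquad \theta:=\frac p{1-p}.
\end{equation}
The complement is a generalized erasure channel in the sense of \cite{SG}. For $p\ge\frac12$ the channel $\Psi_{p,\mc N}$ is degradable. Indeed, on the first branch Bob applies $\mc N^c$ with probability $1/\theta$, and in all other cases he declares an erasure.

\subsection{Less noisy channels and capacities}

Put $I_c(\Psi,\rho)=S(\Psi(\rho))-S(\Psi^c(\rho))$ and $Q^{(1)}(\Psi)=\max_\rho I_c(\Psi,\rho)$. Let $P^{(1)}(\Psi)$ be the supremum of $I(\mc X;B)-I(\mc X;E)$ over classical-quantum inputs $\rho_{\mc XA}$. The quantum capacity is $Q(\Psi)=\sup_m\frac1mQ^{(1)}(\Psi^{\otimes m})$ \cite{Dev}.

The following are equivalent descriptions of $\Psi\in\mathrm{LN}_n$; see \cite{Wat} and \cite[Proposition 2.3]{HRS}.
\begin{itemize}
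\item $I(\mc X;B^n)\ge I(\mc X;E^n)$ for all classical-quantum inputs.
\item $I_c(\Psi^{\otimes n},\cdot)$ is concave.
\item $D(\rho_{B^n}\|\sigma_{B^n})\ge D(\rho_{E^n}\|\sigma_{E^n})$ for all inputs with $\supp\rho\subseteq\supp\sigma$.
\end{itemize}
Fixing some inputs shows that level $n$ implies each level $k\le n$. Taking $\sigma$ to be the product of the marginals of $\rho$ gives, as in \cite{Wat},
\begin{equation}\label{eq:add}
\Psi\in\mathrm{LN}_n\ \Longrightarrow\ Q^{(1)}(\Psi^{\otimes k})=kQ^{(1)}(\Psi)\quad(k\le n).
\end{equation}
A channel is \emph{informationally degradable} if $I(R;B)\ge I(R;E)$ for every quantum system $R$ and every input $\rho_{RA}$.

\subsection{The BKM metric and logarithmic singularities}

For $\sigma\ge0$, the Bogoliubov--Kubo--Mori (BKM) metric is
\[
g_\sigma(X)=\int_0^\infty\tr\big[X^\dagger(\sigma+s)^{-1}X(\sigma+s)^{-1}\big]ds .
\]
If $\sigma>0$ has eigenvalues $\lambda_i$, then in its eigenbasis $g_\sigma(X)=\sum_{i,j}|X_{ij}|^2\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}$. In that case $\sqrt{g_\sigma}$ is a Hilbert space norm, and $-g_\sigma$ is the Hessian of the entropy. For Hermitian $X,Y$ one has $g_\sigma(X+iY)=g_\sigma(X)+g_\sigma(Y)$. We use the following known facts.

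\begin{itemize}
\item[(F1)] $g_{c\sigma}=g_\sigma/c$, and $\rho\le\sigma$ implies $g_\rho\ge g_\sigma$ \cite[Lemma 2.1]{GR}.
\item[(F2)] $D(\rho\|\sigma)=\int_0^1(1-t)\,g_{(1-t)\sigma+t\rho}(\rho-\sigma)\,dt$ \cite[Lemma 2.2]{GR}.
\item[(F3)] Let $\sigma$ be a state and $X$ traceless Hermitian. Then $g_{\Lambda(\sigma)}(\Lambda(X))\le g_\sigma(X)$ for every channel $\Lambda$ \cite{LR}. Adding an output block extends this to completely positive trace non-increasing maps. Also $\|X\|_1^2\le g_\sigma(X)$ \cite[Appendix A.2]{BGSW}.
\item[(F4)] $\eta_{\mc M}\le\max\frac12\|\mc M(\psi)-\mc M(\varphi)\|_1$, where the maximum is over pure states; see \cite[Lemma 4.1]{HT} and \cite{Rus}.
\end{itemize}

For states $\omega,\tau$, let $\ell(\tau|\omega)$ be the weight of $\tau$ on the kernel of $\omega$. Then, as $x\downarrow0$,
\begin{equation}\label{eq:log}
S\big((1-x)\omega+x\tau\big)=S(\omega)+\ell(\tau|\omega)\,x\ln\tfrac1x+O(x).
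\end{equation}
Indeed, the positive eigenvalues of $\omega$ move by $O(x)$. The zero eigenvalues become $\mu_ix+O(x^2)$, where the $\mu_i$ are the eigenvalues of $\tau$ compressed to $\ker\omega$. This is the logarithmic singularity used in \cite{LW,Sid}. The coefficient $\ell$ also averages over the branches of a flagged mixture.

\section{Relative expansion of a flagged channel over its complement}\label{sec:compare}

Throughout this section, $\eta_n$ is the contraction coefficient of $(\mc N^c)^{\otimes n}$. It is non-decreasing in $n$.

\subsection{Comparison of the branches}

\begin{prop}\label{prop:compare}
Let $0<p\le\frac12$.
\begin{enumerate}
\item[(a)] If $\eta_n\le\theta^n$, then $\Psi_{p,\mc N}\in\mathrm{LN}_n$.
\item[(b)] Let $\mc S$ be a channel with $\mc S^c=\mc S$, and let $0<\kappa\le1$. If $n\kappa(1-2p)\le(\kappa p)^n(1-\eta_n)$, then $(1-\kappa)\mc S\oplus\kappa\Psi_{p,\mc N}\in\mathrm{LN}_n$.
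\end{enumerate}
\end{prop}

\begin{proof}
Fix $\rho,\sigma$ on $A^n$ with $D(\rho\|\sigma)<\infty$. Let $D_B$ and $D_E$ be the relative entropies at the two outputs.

(a) For $T\subseteq\{1,\dots,n\}$, put $D_T=D(\rho_T\|\sigma_T)$. Let Bob keep only the positions that he receives intact, and apply the contraction bound to the positions that Eve receives. This gives
\[
D_B\ge\sum_Tp^{|T|}(1-p)^{n-|T|}D_T,\qquad D_E\le\eta_n\sum_T(1-p)^{|T|}p^{n-|T|}D_T .
\]
The second weight is $\theta^{n-2|T|}\le\theta^{-n}$ times the first. Hence $D_E\le\eta_n\theta^{-n}D_B$.

(b) Label the branches by $0,1,2$ as follows:
\begin{align*}
\text{Bob: }&(\mc S,\ \id,\ \mc N)&&\text{with weights }\mu=(1-\kappa,\ \kappa p,\ \kappa(1-p)),\\
\text{Eve: }&(\mc S,\ \mc N^c,\ \tr)&&\text{with weights }\nu=(1-\kappa,\ \kappa(1-p),\ \kappa p).
\end{align*}
Each branch of Eve is a post-processing of Bob's branch with the same label. So for a word $w\in\{0,1,2\}^n$, the corresponding relative entropies satisfy $0\le e_w\le b_w\le D(\rho\|\sigma)$. For $w=1^n$ we have $b_w-e_w\ge(1-\eta_n)D(\rho\|\sigma)$. The total variation distance between $\mu^{\otimes n}$ and $\nu^{\otimes n}$ is at most $n\kappa(1-2p)$. Therefore
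\begin{align*}
D_B-D_E&=\sum_w\mu^{\otimes n}(w)(b_w-e_w)+\sum_w(\mu^{\otimes n}-\nu^{\otimes n})(w)\,e_w\\
&\ge\big[(\kappa p)^n(1-\eta_n)-n\kappa(1-2p)\big]D(\rho\|\sigma).\qedhere
\end{align*}
\end{proof}

\subsection{Contraction of the complementary channel}

We need two bounds on $\eta_n$. The first turns a lower bound for a channel into a strong DPI for its complement.

\begin{lemma}\label{lem:fid}
Let $c=\min\|\mc N(\kb\psi\varphi)\|_1$ over unit vectors $\psi,\varphi$. Then $\eta_{\mc N^c}\le\sqrt{1-c^2}$.
\end{lemma}

\begin{proof}
By Uhlmann's theorem, the root fidelity of $\mc N^c(\kb\psi\psi)$ and $\mc N^c(\kb\varphi\varphi)$ is
\[
\max_{U\text{ unitary}}|\bra\varphi V^\dagger(U\otimes I)V\ket\psi|=\|\mc N(\kb\psi\varphi)\|_1 .
\]
Now use the Fuchs--van de Graaf inequality and (F4).
\end{proof}

For depolarizing noise of strength $\delta$, this bound has order $\sqrt\delta$. To separate consecutive levels in a fixed dimension, we use an almost linear bound.

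\begin{lemma}\label{lem:small}
Let $\mc M$ be a channel with $\mc M(I)>0$. Suppose that $\mc M^\dagger(\kb ee)=(1-\delta)I$ for a unit vector $e$ and some $\delta\in(0,1)$. Then
\[
\eta_{\mc M}\le\phi(\delta):=8\delta\big(3+\ln(1+1/\delta)\big).
\]
\end{lemma}

The proof is in Appendix \ref{app}. Note that $\phi$ is increasing on $(0,\infty)$.

\section{Separation of consecutive levels with a qubit input}\label{sec:qubit}

Let $\mc D_\eps(\rho)=(1-\eps)\rho+\eps\tr(\rho)I/2$ with $0<\eps<1$. In this section $\Psi=\Psi_{p,\mc D_\eps}$. Since $\mc D_\eps$ has four Kraus operators, $\Psi$ has the dimensions stated in Theorem \ref{intro:qubit}.

\begin{prop}\label{prop:W}
If $\theta^m<\eps/(m+\eps)$, then $Q^{(1)}((\Psi^c)^{\otimes m})>0$.
\end{prop}

\begin{proof}
Let $\ket W$ be the uniform superposition of the $m$ strings of Hamming weight one. Write $W=\kb WW$ and use the input
\[
\rho_x=(1-x)W+x\kb{0^m}{0^m}.
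\]
Since $\rho_0$ is pure, \eqref{eq:log} gives
\[
I_c\big((\Psi^c)^{\otimes m},\rho_x\big)=(\ell_E-\ell_B)\,x\ln\tfrac1x+O(x),
\]
where $\ell_B$ and $\ell_E$ are the coefficients at the two outputs. It suffices to prove
\begin{equation}\label{eq:ells}
\ell_B=p^m,\qquad \ell_E\ge(1-p)^m\frac{\eps}{m+\eps}.
\end{equation}

\emph{Bob's coefficient.} Consider the branch in which exactly the positions in $T$ arrive intact. If $T^c$ is non-empty, Bob's output on $W$ is at least
\[
(\eps/2)^{|T^c|}\,W_T\otimes I\ \ge\ (\eps/2)^{|T^c|}\frac{|T^c|}m\,\kb{0^T}{0^T}\otimes I .
\]
Its support therefore contains that of his output on $\ket{0^m}$, and the branch contributes nothing. The remaining branch has weight $p^m$ and coefficient $1$.

\emph{Eve's coefficient.} We keep only the branch with no erasures, which has weight $(1-p)^m$. Put $q=\eps/4$ and $q_0=1-3q$. The Pauli dilation of $\mc D_\eps$ is
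\[
V\ket0=\ket0\otimes a_++\ket1\otimes b_+,\qquad V\ket1=\ket1\otimes a_-+\ket0\otimes b_-,
\]
where $a_\pm=\sqrt{q_0}\ket0\pm\sqrt q\ket3$ and $b_\pm=\sqrt q(\ket1\pm i\ket2)$. Define an operator on $E$ by
\[
N=a_-f^\dagger+\frac{b_-b_-^\dagger}{2q},\qquad f=\tfrac12\big(q_0^{-1/2}\ket0-q^{-1/2}\ket3\big).
\]
It annihilates $a_+,b_+$ and fixes $a_-,b_-$. Thus $NV\ket0=0$ and $NV\ket1=V\ket1$. Moreover,
\[
v:=\|N^\dagger V\ket0\|^2=(q_0-q)^2\,\frac{q_0+q}{4q_0q}\le\frac1\eps .
\]

Let $L=I-\sum_{k=1}^mN_k$ on $E^m$, and let $\Pi$ project onto the kernel of $(\mc D_\eps^c)^{\otimes m}(W)$. Since $LV^{\otimes m}\ket W=0$, we have $L=L\Pi$. The vector $\xi=(V\ket0)^{\otimes m}$ satisfies $L\xi=\xi$. Since $N^\dagger V\ket0\perp V\ket0$, the vectors $\xi,N_1^\dagger\xi,\dots,N_m^\dagger\xi$ are orthogonal. Hence
\[
1=|\langle L^\dagger\xi,\Pi\xi\rangle|^2\le(1+mv)\,\|\Pi\xi\|^2 .
\]
The coefficient of this branch is $\|\Pi\xi\|^2$, which proves \eqref{eq:ells}.
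\end{proof}

\begin{theorem}\label{thm:qubit}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] Put $\eps=(n+2)\theta^{n+1}$. For all sufficiently small $p>0$, we have $\Psi\in\mathrm{LN}_n$ and $Q^{(1)}((\Psi^c)^{\otimes(n+1)})>0$.
\item[(b)] Fix any $\eps\in(0,1)$. Then $Q(\Psi^c)>0$ if and only if $p<\frac12$. However, $\Psi\in\mathrm{LN}_n$ whenever $\theta^{2n}\ge1-(1-\eps)^{2n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $p$ small enough that $\eps<1$. Then $\theta^{n+1}<\eps/(n+1+\eps)$, so Proposition \ref{prop:W} applies with $m=n+1$.

The channel $(\mc D_\eps^c)^{\otimes n}$ maps the maximally mixed state to $\diag(q_0,q,q,q)^{\otimes n}>0$. It satisfies Lemma \ref{lem:small} with $e=\ket{0^n}$ and $\delta=1-q_0^n\le n\eps$. For fixed $n$, it follows that
\[
\eta_n\theta^{-n}\le\phi(n\eps)\,\theta^{-n}=O\big(\theta\ln\tfrac1\theta\big)\qquad(p\to0).
\]
So Proposition \ref{prop:compare}(a) applies for small $p$.

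(b) For $p\ge\frac12$ the channel $\Psi$ is degradable, so it lies in every $\mathrm{LN}_n$ and $Q(\Psi^c)=0$. Let $p<\frac12$. Then Proposition \ref{prop:W} applies for large $m$. The map $\mc D_\eps$ is self-adjoint with eigenvalues $1$ and $1-\eps$, so
\[
\|\mc D_\eps^{\otimes n}(\kb\psi\varphi)\|_1\ge\|\mc D_\eps^{\otimes n}(\kb\psi\varphi)\|_2\ge(1-\eps)^n .
\]
Lemma \ref{lem:fid} gives $\eta_n^2\le1-(1-\eps)^{2n}$, and Proposition \ref{prop:compare}(a) finishes the proof.
\end{proof}

Thus, for fixed $\eps$, the quantum and private capacities of $\Psi^c$ have the exact threshold $p=\frac12$. No finite block length reaches this threshold, even for private information.

\section{Unbounded capacity of the complementary channel}\label{sec:large}

We use a variant of the retro-correctable channels of \cite{BDSS}. Such channels were combined with erasure channels in \cite{SS1,LWZG,SS2} to study non-additivity of private capacity, and our purity estimate follows the method of \cite{SS2}. The additional steps are to make the private information exactly zero by Proposition \ref{prop:compare}, and to amplify the remaining bias by secret sharing.

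\subsection{A channel with a dimension-free contraction bound}

Fix $n$. Let $d$ be a prime and $J=16nd$. The input consists of a control $C=\mb C^J$ and a data register $Z=\mb C^d$.

Choose a finitely supported distribution on orthonormal bases $\{v_j\}$ of $C$ with
\[
\Delta:=\mb E\sum_j\kb{v_j}{v_j}^{\otimes2}=\frac{I+\mathrm{Swap}}{J+1}.
\]
The Haar distribution has this average, so a finite one exists by Carath\'eodory's theorem. Independently, choose $U_1,\dots,U_J$ independent and uniform among the $d^2$ Weyl operators on $Z$. Write $\omega$ for all these choices.

The isometry $\sum_j\kb j{v_j}\otimes U_j$, with the register $j$ discarded, defines a channel
\[
\mc R_\omega(\rho)=\sum_jU_j\bra{v_j}\rho\ket{v_j}U_j^\dagger .
\]
Let $\mc R=\bigoplus_\omega\Pr(\omega)\mc R_\omega$.

\begin{lemma}\label{lem:retro}
For all states $\rho,\sigma$ on $n$ inputs, $\|\mc R^{\otimes n}(\rho-\sigma)\|_1\le1$. For every state $\rho$ on one input, $\mb E\,S(\mc R_\omega(\rho))\ge\ln d-\frac18$.
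\end{lemma}

\begin{proof}
Separating equal and unequal values of $j$ in the two copies gives
\[
\Omega:=\mb E\,(\mc R_\omega^\dagger)^{\otimes2}(\mathrm{Swap})=\Delta\otimes\mathrm{Swap}+(I-\Delta)\otimes I/d .
\]
Hence $d\|\Omega\|\le1+2d/J=1+\frac1{8n}$. For $k\le n$, let $\tau=(\mc R_{\omega_1}\otimes\cdots\otimes\mc R_{\omega_k})(\rho)$. Then
\[
d^k\,\mb E\tr\tau^2=d^k\tr[(\rho\otimes\rho)\Omega^{\otimes k}]\le e^{1/8}.
\]
For $k=n$, Cauchy--Schwarz gives $\mb E\|\tau-I/d^n\|_1\le(e^{1/8}-1)^{1/2}<\frac12$, and the first claim follows by the triangle inequality. For $k=1$, use $S(\tau)\ge-\ln\tr\tau^2$ and Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{intro:large}}

\emph{The channel.} Choose $p<\frac12$ with $\theta^n\ge1-\frac12 10^{-n}$. Choose $m=2k+1$ so large that
\[
\zeta:=\Pr[\mathrm{Bin}(m,p)>k]\le0.04 .
\]
Both $p$ and $m$ depend only on $n$. Let $d>m$ be prime, and let $\mc E=\frac9{10}\id\oplus\frac1{10}\tr$ be an erasure channel of input dimension $J^m$. Define $\mc N$ by $\mc N^c=\mc R\otimes\mc E$, and put $\Psi=\Psi_{p,\mc N}$.

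With probability $10^{-n}$, all $n$ copies of $\mc E$ erase. By Lemma \ref{lem:retro}, any two outputs on this branch are at trace distance at most $\frac12$. Thus (F4) gives $\eta_n\le1-\frac12 10^{-n}$, and $\Psi\in\mathrm{LN}_n$ by Proposition \ref{prop:compare}(a).

\emph{The input.} Suppose that one of the two input factors of $\Psi^c$ is left in a fixed pure state. Given the flags, it adds the same entropy to both outputs. So in computing coherent information, each use of $\Psi^c$ may serve either as $p\tr\oplus\,(1-p)\mc R$ or as an erasure channel with transmission probability
\[
t=\tfrac9{10}(1-p)>0.45 .
\]
We take $m$ uses of the first kind and two of the second.

Let $f$ range over the polynomials of degree at most $k$ over $\mb F_d$. For uniform $f$, any $k+1$ of the values $f(1),\dots,f(m)$ determine $f(0)$, and any $k$ of them are independent of $f(0)$ \cite{Sha}. Prepare
\[
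d^{-(k+1)/2}\sum_f\ket{f(0)}_{\mc X}\ket f_F\bigotimes_{i=1}^m\ket{f(i)}_{Z_i}\ket{\Phi^+}_{C_iK_i},
\]
where $\Phi^+$ is maximally entangled and $\mc X$ is the reference. Send $C_iZ_i$ through the $i$th use. Send $K=K_1\cdots K_m$ through one erasure channel and $F$ through the other.

Let $B',E'$ be the outputs of the first $m+1$ uses. The state of $\mc XFB'E'$ is pure. As in the argument of Smith and Yard \cite{SY}, the coherent information to Eve is
\begin{align}
I_c&=t\,[S(E'F)-S(B')]+(1-t)\,[S(E')-S(B'F)]\notag\\
&=t\,S(\mc X|B')-(1-t)\,S(\mc X|E').\label{eq:SY}
\end{align}
In the last line $F$ is traced out, so $f$ is classical and $\mc X=f(0)$.

\emph{Eve's uncertainty.} If use $i$ is not erased and $f(i)=y$, the resulting vector is
\begin{equation}\label{eq:vec}
J^{-1/2}\sum_j\ket j\ket{\bar v_j}_{K_i}\otimes U_j\ket y .
\end{equation}
If Eve has $K_i$, she measures it in the basis $\{\bar v_j\}$, undoes $U_j$ and reads $y$. She therefore learns $\mc X$ whenever $K$ reaches her and at most $k$ of the first $m$ uses are erased. The flags are independent of $\mc X$, so
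\[
S(\mc X|E')\le(1-t+\zeta)\ln d .
\]

\emph{Bob's uncertainty.} Give $K$ to Bob in every case, which can only lower his conditional entropy. Let $T$ be the set of positions that he receives intact, and suppose $|T|\le k$. For $i\in T$ he gets $f(i)$ and a fixed state of $C_iK_i$. For $i\notin T$ he gets a system $G_i$, consisting of $\omega_i$, the register $j$ and $K_i$, in a state $\tau_{f(i)}$.

By \eqref{eq:vec}, given $\omega$, the state $\tau_y$ lives on a $J$-dimensional subspace that does not depend on $y$. Its entropy is that of $\mc R_\omega(I/J\otimes\kb yy)$. Let $\bar\tau$ be the flagged mixture of the maximally mixed states on these subspaces. Lemma \ref{lem:retro} gives
\[
D(\tau_y\|\bar\tau)\le\beta:=\ln(16n)+\tfrac18 .
\]
Given $f$, the system $G=(G_i)_{i\notin T}$ is in a product state, so $I(f;G)\le m\beta$. The values $f_T=(f(i))_{i\in T}$ are independent of $\mc X$. Hence
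\[
I(\mc X;f_TG)=I(\mc X;G|f_T)\le I(f;G)\le m\beta .
\]
Averaging over $T$ gives $S(\mc X|B')\ge(1-\zeta)\ln d-m\beta$.

\emph{The rate.} Substituting in \eqref{eq:SY},
\[
(m+2)\,Q(\Psi^c)\ge I_c\ge\big[t-(1-t)^2-\zeta\big]\ln d-m\beta\ge\tfrac1{10}\ln d-m\beta .
\]
Also $d_A=dJ^{m+1}\le(16nd)^{m+2}$. For all large primes $d$, the theorem holds with $c_n=1/(20(m+2)^2)$. \qed

\section{Less noisy channels with non-additive coherent information}\label{sec:nonadd}

We test the optimal product input through the Hessian along a tensor power $X^{\otimes m}$. For Hermitian $X$, this test is developed in \cite{Das}. We take $X$ non-Hermitian, so that the growth rate can be the right logarithmic derivative metric. Identities for that metric and complementary channels are also used in \cite{Das}, where they are credited to \cite{IGAMS}.

\subsection{The BKM metric on tensor powers}

For a state $\omega>0$ with eigenvalues $\lambda_i$ and an operator $H$, put
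\[
F=\tr(H\omega^{-1}H^\dagger)=\sum_{i,j}\frac{|H_{ij}|^2}{\lambda_j},\qquad
\Lambda=\sum_{i,j}\frac{|H_{ij}|^2}{\lambda_j}\ln\frac{\lambda_j}{\lambda_i}.
\]
Both quantities average over the branches of a flagged mixture.

\begin{lemma}\label{lem:growth}
There is a constant $C=C(\omega)$ such that $g_{\omega^{\otimes m}}(H^{\otimes m})\le(1+Cm)F^m$ for all $m$. If $\Lambda\ge0$, then also $g_{\omega^{\otimes m}}(H^{\otimes m})\ge F^m$.
\end{lemma}

\begin{proof}
Assume $H\neq0$. Let $s_m$ be a sum of $m$ independent variables, each equal to $\ln(\lambda_j/\lambda_i)$ with probability $|H_{ij}|^2/(\lambda_jF)$. The spectral formula for $g$ reads
\[
g_{\omega^{\otimes m}}(H^{\otimes m})=F^m\,\mb E\,h(s_m),\qquad h(u)=\frac u{1-e^{-u}}=\frac u2+\frac u2\coth\frac u2 .
\]
Now use $1+u/2\le h(u)\le1+|u|$ and $\mb Es_m=m\Lambda/F$.
\end{proof}

\subsection{Proof of Theorem \ref{intro:nonadd}}

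On two qubits, define
\[
\mc N(\rho)=\tr(\rho)\frac I4+\frac18\Big(\rho-\tr_2(\rho)\otimes\frac I2\Big).
\]
This is a Pauli channel. The error $I\otimes I$ has probability $\frac5{32}$, the three errors $I\otimes\sigma_b$ have probability $\frac1{32}$, and the other twelve have probability $\frac2{32}$. Let $\mc A_{1/2}$ be the qubit amplitude damping channel with damping $\frac12$, which equals its complement. Put
\[
\Theta=\tfrac56\,\mc S\oplus\tfrac16\,\Psi_{p,\mc N},\qquad\mc S=\mc A_{1/2}\otimes\mc A_{1/2}.
\]

\emph{The channel is level-$n$ less noisy.} Suppose $\mc N^{\otimes n}(\kb\psi\varphi)=0$ for non-zero vectors $\psi,\varphi$. The rank-one matrices $G(z)=(1,z)^{\mathsf T}(z,-1)$ are traceless, so $G(z)\otimes G(z')$ lies in the range of $\mc N^\dagger=\mc N$. Hence
\[
\bra\varphi G(z_1)\otimes\cdots\otimes G(z_{2n})\ket\psi=0\qquad\text{for all }z\in\mb C^{2n}.
\]
The left side is the product of the non-zero polynomials $\bra\varphi\bigotimes_i(1,z_i)^{\mathsf T}$ and $\bigotimes_i(z_i,-1)\ket\psi$, a contradiction. By compactness and Lemma \ref{lem:fid}, $\eta_n<1$. Proposition \ref{prop:compare}(b) now gives $\Theta\in\mathrm{LN}_n$ for all $p<\frac12$ close enough to $\frac12$. Fix such a $p$. The equalities in the theorem follow from \eqref{eq:add}.

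\emph{A consequence of additivity.} The function $I_c(\Theta,\cdot)=\frac16I_c(\Psi_{p,\mc N},\cdot)$ is concave and invariant under Pauli conjugation. It is therefore maximized by $\sigma=I/4$. Suppose $Q(\Theta)=Q^{(1)}(\Theta)$. Then $\sigma^{\otimes m}$ maximizes $I_c(\Theta^{\otimes m},\cdot)$ for every $m$, so the Hessian there is non-positive:
\begin{equation}\label{eq:hess}
g_{\Theta^c(\sigma)^{\otimes m}}\big((\Theta^c)^{\otimes m}(Z)\big)\le g_{\Theta(\sigma)^{\otimes m}}\big(\Theta^{\otimes m}(Z)\big).
\end{equation}
This holds for traceless Hermitian $Z$. Splitting into Hermitian and anti-Hermitian parts extends it to every traceless $Z$.

\emph{A violating direction.} Take $Z=X^{\otimes m}$ with $X=\kb10\otimes I/2$. On each branch we compute $F$ and $\Lambda$ for the images $(\omega,H)$ of $(\sigma,X)$.
\begin{itemize}
\item For $\mc S$, put $\tau=\diag(\frac34,\frac14)$. Then $\omega=\tau\otimes\tau$ and $H=2^{-1/2}\kb10\otimes\tau$. So $F=\frac23$ and $\Lambda=\frac23\ln3$.
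\item For $\id$, we have $F=2$. For $\mc N$ and for $\tr$, we have $H=0$.
\item For $\mc N^c$, write $X=Y\sigma$. The Kraus operators of $\mc N$ span all matrices, so $VY=(I\otimes\tilde Y)V$ for some operator $\tilde Y$ on $E$. Then $H=\tilde Y\omega$ and $F=\tr\tilde Y\omega\tilde Y^\dagger=\tr Y\sigma Y^\dagger=2$. The eigenvalues of $\omega$ are the error probabilities, so $\Lambda\ge-2\ln5$.
\end{itemize}
The totals for Bob and Eve are
\[
F_B=\frac59+\frac p3\ <\ F_E=\frac59+\frac{1-p}3,\qquad\Lambda_E\ge\frac59\ln3-\frac13\ln5>0 .
\]
Lemma \ref{lem:growth} and \eqref{eq:hess} give $F_E^m\le(1+Cm)F_B^m$ for all $m$, which is impossible. \qed

\section{Informationally degradable but not level-2 less noisy channels}\label{sec:ID}

\subsection{A complete reverse-type inequality}

Let $A=\mb C^6$. Every non-zero traceless Hermitian operator $x$ has an indefinite compression $PxP$ to some two-dimensional subspace. This condition is open in $x$. By compactness, a finite family of rank-two projections $P$ serves for all $x$. Complete each of them to an orthogonal decomposition of $A$ into three planes, and average these decompositions. The enlarged family has weights $w_P>0$ with $\sum_Pw_PP=I$. Define
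\[
\mc B(\rho)=\bigoplus_Pw_PP\rho P,\qquad\mc B^c(\rho)=\bigoplus_Pw_P\tr(P\rho),
\]
where the block labelled $P$ in $\mc B$ acts on the range of $P$. Write $I(R;\mc M)$ for the mutual information after a channel $\mc M$ acts on $A$.

\begin{prop}\label{prop:complete}
Let $\mc M$ be a channel on $A$ whose output states are all positive definite. There is $c>0$ such that, for every system $R$ and every state $\rho_{RA}$,
\[
I(R;\mc B)-I(R;\mc B^c)\ge c\,I(R;\mc M).
\]
\end{prop}

\begin{proof}
Following the method of \cite{GR}, we compare both sides with one BKM norm. By continuity, assume $\rho_{RA}>0$. Put $X=\rho_{RA}-\rho_R\otimes\rho_A$ and $G=g_{\rho_R\otimes I}$. Write operators in blocks with respect to an eigenbasis of $\rho_R$, with eigenvalues $r_a$. Then
\begin{equation}\label{eq:blocks}
G(Y)=\sum_{a,b}\frac{\ln r_a-\ln r_b}{r_a-r_b}\,\|Y_{ab}\|_2^2,
\end{equation}
and every block $X_{ab}$ is traceless.

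By compactness, all output states of $\mc M$ are at least $\lambda I$ for some $\lambda>0$. The state at time $t$ in (F2) is then at least $(1-t)\lambda\rho_R\otimes I$. So (F1) and \eqref{eq:blocks} give
\begin{equation}\label{eq:upper}
I(R;\mc M)\le\lambda^{-1}G(\mc M(X))\le\lambda^{-1}\|\mc M\|_{2\to2}^2\,G(X).
\end{equation}

Define probabilities $p_P$ and states $\rho^P$ by $p_P\rho^P=w_PP\rho_{RA}P$. By the chain rule,
\[
I(R;\mc B)-I(R;\mc B^c)=\sum_Pp_P\,I(R;A)_{\rho^P}.
\]
Any state $\tau$ on $R\otimes\mb C^2$ satisfies $\tau\le2\tau_R\otimes I$. Also $p_P\rho^P_R\le\rho_R$. Thus (F1) and (F2) give
\[
p_P\,I(R;A)_{\rho^P}\ge\tfrac14G\big(p_P(\rho^P-\rho_R^P\otimes\rho_A^P)\big)=\tfrac14w_P^2\,G(L_P(X)).
\]
Here $L_P(x)=PxP-\tr(Px)\rho_A^P$, and we used $L_P(\rho_A)=0$.

For Hermitian $x$ we have $\|L_P(x)\|_1\ge\|PxP\|_1-|\tr PxP|$. The right side is independent of $\rho$, and it is positive when $PxP$ is indefinite. By compactness there is $c'>0$, independent of $\rho$, such that
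\[
\sum_Pw_P^2\|L_P(x)\|_2^2\ge c'\|x\|_2^2
\]
for traceless Hermitian $x$. Since $L_P$ preserves Hermiticity, this extends to all traceless $x$. By \eqref{eq:blocks}, $I(R;\mc B)-I(R;\mc B^c)\ge\frac{c'}4G(X)$. Combine this with \eqref{eq:upper}.
\end{proof}

\subsection{A singularity seen only by the environment}

\begin{lemma}\label{lem:generic}
There are a channel $\mc N$ on $A=\mb C^6$ and a state $\sigma_{RA}$, with $R=\mb C^5$, with the following properties. All output states of $\mc N^c$ on inputs from $A$ are positive definite. The state $\mc N^c(\sigma_{RA})$ is singular, while $\mc N(\sigma_{RA})$ and $\mc B(\sigma_{RA})$ are positive definite.
\end{lemma}

\begin{proof}
We first find matrices $\tau_1,\dots,\tau_6\in\mb C^{5\times10}$ such that:
\begin{enumerate}
\item[(i)] every non-trivial linear combination of the $\tau_a$ has rank $5$;
\item[(ii)] for every non-zero $y\in\mb C^{10}$, the $5\times6$ matrix $(\tau_1y,\dots,\tau_6y)$ has rank at least $3$;
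\item[(iii)] if $T,T'\in\mb C^{10\times5}$ satisfy $\tau_aT=(\tau_aT')^{\mathsf T}$ for all $a$, then $T=T'=0$.
\end{enumerate}
The $5\times10$ matrices of rank at most $4$ form a cone of codimension $6$. The $5\times6$ matrices of rank at most $2$ form a cone of codimension $12$. A generic linear map from $\mb C^k$ sends no non-zero vector into a given algebraic cone of codimension at least $k$. So (i) and (ii) hold generically.

Condition (iii) is the injectivity of a linear map, so it is Zariski open. It is satisfied by the six matrices $(M,0)$ and $(0,M)$, where $M$ is the identity, $\diag(1,\dots,5)$ or the cyclic shift. To see this, consider a $5\times5$ block $T_i$ of $T$. The identity gives $T_i'=T_i^{\mathsf T}$, so the condition becomes $MT_i=T_iM^{\mathsf T}$. The diagonal matrix forces $T_i$ to be diagonal. For the shift, the two sides are then supported on disjoint sets of entries, so $T_i=0$. Hence a generic choice satisfies (i)--(iii).

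Let $E=\mb C^5$ and $B=\mb C^{10}$. Identify $A$ with the span of the $\tau_a$, with the Hilbert--Schmidt inner product. Let $\mc N$ be given by the isometry $V\tau=\sum_{e,b}\tau_{eb}\ket b\ket e$. Eve's output on a unit vector $\tau$ is $\tau\tau^\dagger$, which is positive definite by (i).

View a vector of $R\otimes A$ as a tuple $(\tau^1,\dots,\tau^5)$ of elements of $A$. Define $\Gamma:R\otimes A\to B$ by
\[
\Gamma=\sum_r\bra{rr}_{RE}V,\qquad\Gamma(\tau^1,\dots,\tau^5)_b=\sum_r\tau^r_{rb}.
\]
Let $\sigma_{RA}$ be maximally mixed on $\ker\Gamma$. Then $\sum_r\ket{rr}$ lies in the kernel of $\mc N^c(\sigma_{RA})$.

Suppose that $\sum_{r,b}\overline{T_{br}}\ket r\ket b$ lies in the kernel of $\mc N(\sigma_{RA})$. Then the map
\[
(\tau^1,\dots,\tau^5)\mapsto\Big(\sum_{r,b}\tau^r_{eb}T_{br}\Big)_e
\]
vanishes on $\ker\Gamma$, so it factors through $\Gamma$. This means that $(\tau T)_{er}=(\tau T')_{re}$ for some $T'$ and all $\tau\in A$. By (iii), $T=0$.

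Finally, the kernel of $\sigma_{RA}$ is the range of $\Gamma^\dagger$. By (ii), its non-zero vectors have Schmidt rank at least $3$. So it meets $R\otimes PA$ trivially for every rank-two projection $P$, and $\mc B(\sigma_{RA})>0$.
\end{proof}

\subsection{Proof of Theorem \ref{intro:ID}}

Take $\mc N$ and $\sigma_{RA}$ from Lemma \ref{lem:generic}, and let $c$ be the constant of Proposition \ref{prop:complete} for $\mc M=\mc N^c$. Choose $q>0$ with $q\le c(1-q)$, and put $\Xi=(1-q)\mc B\oplus q\mc N$. For every bipartite input,
\[
I(R;\Xi)-I(R;\Xi^c)\ge\big((1-q)c-q\big)\,I(R;\mc N^c)\ge0 .
\]

Let $\Phi$ act on $A\oplus\mb C^5$ as follows. It measures which summand is occupied and gives the result to both Bob and Eve. It then applies $\Xi$ on the first summand and the self-complementary erasure channel $\frac12\id\oplus\frac12\tr$ on the second. Conditioning on the measurement result shows that $\Phi$ is informationally degradable.

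As in the activation arguments of \cite{ZW2,Hir}, we let the erasure channel carry the reference. Send $R=\mb C^5$ through the second summand of one use of $\Phi$, and $A$ through the first summand of another. Use the ensemble that prepares $\sigma_{RA}$ with probability $1-x$ and $I/30$ with probability $x$.

On every branch, Bob's output on $\sigma_{RA}$ is $\mc B(\sigma_{RA})$, $\mc N(\sigma_{RA})$ or a marginal of one of these. It is therefore positive definite, and \eqref{eq:log} gives $I(\mc X;B^2)=O(x)$. With probability $q/2$, Eve receives $R$ together with the output of $\mc N^c$. On this branch her output on $\sigma_{RA}$ is singular and her output on $I/30$ is positive definite. Hence $I(\mc X;E^2)=\ell\,x\ln\frac1x+O(x)$ with $\ell>0$.

For small $x$ this shows $\Phi\notin\mathrm{LN}_2$. In particular, $\Phi\otimes\Phi$ is not informationally degradable. \qed

\section{Conclusion and Open Problems}\label{sec:open}

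Every level of the less noisy hierarchy differs from the next, already for qubit inputs. No finite level gives a dimension-independent bound on the capacity of the environment, and none gives a single-letter quantum capacity. For $n\ge2$, level $n$ is incomparable with informational degradability. The following questions are not settled here.

\textbf{Regularized less noisy channels.} Informational degradability does not imply the regularized less noisy property. We do not know whether the converse implication holds.

\textbf{Size of the hidden capacity.} Our constant $c_n$ is exponentially small in $n$. Can it be chosen independently of $n$? Can the gap in Theorem \ref{intro:nonadd} also be made extensive?

\textbf{Amplitude damping mixtures.} The channel in Theorem \ref{intro:ID} comes from genericity and compactness arguments and is not explicit. Our results do not locate the flagged amplitude damping channels of \cite{BGSW,SW} beyond level 1.

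\appendix
\section{Proof of Lemma \ref{lem:small}}\label{app}

Let $\rho>0$ be a state and $X$ a traceless Hermitian operator. Put $\omega=\mc M(\rho)>0$, $H=\mc M(X)$ and $g=g_\rho(X)$. We show that $g_\omega(H)\le\phi(\delta)g$. By (F2), this proves the contraction bound when the second state is positive definite. The general case follows by mixing that state with the identity and using lower semicontinuity of $D$.

Define
\[
w=\frac{\omega e}{1-\delta},\qquad x=He,\qquad K=I-we^\dagger,\qquad \Pi=I-ee^\dagger .
\]
The hypothesis gives $\langle e,w\rangle=1$ and $\langle e,x\rangle=0$. Therefore
\begin{equation}\label{eq:split}
H=KHK^\dagger+xw^\dagger+wx^\dagger,\qquad K\omega K^\dagger=\omega-(1-\delta)ww^\dagger .
\end{equation}

\emph{The first term.} The trace of the second identity gives $(1-\delta)\|w\|^2\le1$. So $u=w-e$, which is orthogonal to $e$, has $\|u\|^2\le\delta/(1-\delta)$. Since $K=\Pi-ue^\dagger$,
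\[
K^\dagger K\le2\Pi+2\|u\|^2ee^\dagger,\qquad \mc M^\dagger(K^\dagger K)\le4\delta I .
\]
Thus $(4\delta)^{-1}K\mc M(\cdot)K^\dagger$ is trace non-increasing. By (F1) and (F3),
\begin{equation}\label{eq:first}
g_\omega(KHK^\dagger)\le g_{K\omega K^\dagger}(KHK^\dagger)\le4\delta g .
\end{equation}

\emph{The rank-one terms.} Since $\omega\le I$, we have $\omega^2(\omega+s)^{-1}\le\omega/(1+s)$. Hence
\begin{align}
g_\omega(wx^\dagger)=g_\omega(xw^\dagger)&=\int_0^\infty\langle x,(\omega+s)^{-1}x\rangle\,\langle w,(\omega+s)^{-1}w\rangle\,ds\notag\\
&\le\int_0^\infty\frac{\langle x,(\omega+s)^{-1}x\rangle}{(1-\delta)(1+s)}\,ds.\label{eq:int}
\end{align}
We split this integral at $s=\delta$.

For every state $\tau$, positivity of $\mc M(\tau)$ gives $\|\Pi\mc M(\tau)e\|^2\le\delta(1-\delta)$. Since $x=\Pi\mc M(X)e$, the spectral decomposition of $X$ and (F3) give
\[
\|x\|^2\le\delta(1-\delta)\|X\|_1^2\le\delta(1-\delta)g .
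\]
So the range $s\ge\delta$ contributes at most $\delta g\int_\delta^\infty\frac{ds}{s(1+s)}=\delta g\ln(1+1/\delta)$.

For $s<\delta$, put $\mu=s/\delta$ and solve $X=\rho Y+\mu Y\rho$ for $Y$. Taking the trace gives $\tr\rho Y=0$. If $r_i$ are the eigenvalues of $\rho$, then
\[
\gamma_\mu:=\tr Y^\dagger\rho Y+\mu\tr Y\rho Y^\dagger=\sum_{i,j}\frac{|X_{ij}|^2}{r_i+\mu r_j},\qquad\int_0^\infty\frac{\gamma_\mu\,d\mu}{1+\mu}=g .
\]
Write $x=x_1+x_2$ with $x_1=\mc M(\rho Y)e$ and $x_2=\mu\mc M(Y\rho)e$. Note that $x_2\perp e$. A Kraus representation and Cauchy--Schwarz give
\[
|\langle a,\mc M(FG^\dagger)e\rangle|^2\le\langle a,\mc M(FF^\dagger)a\rangle\,\langle e,\mc M(GG^\dagger)e\rangle
\]
for all operators $F,G$ and vectors $a$. Apply this first with $(F,G)=(\rho^{1/2},Y^\dagger\rho^{1/2})$. Then apply it with $(F,G)=(Y\rho^{1/2},\rho^{1/2})$ and with $\Pi a$ in place of $a$, using $\mc M^\dagger(\Pi)=\delta I$. We obtain
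\begin{align*}
|\langle a,x_1\rangle|^2&\le(1-\delta)\,\langle a,\omega a\rangle\,\tr Y^\dagger\rho Y,\\
|\langle a,x_2\rangle|^2&\le(1-\delta)\,s\|a\|^2\,\mu\tr Y\rho Y^\dagger .
\end{align*}
Thus $|\langle a,x\rangle|^2\le(1-\delta)\langle a,(\omega+s)a\rangle\gamma_\mu$. The choice $a=(\omega+s)^{-1}x$ gives
\[
\langle x,(\omega+s)^{-1}x\rangle\le(1-\delta)\gamma_\mu .
\]
So the range $s<\delta$ contributes at most $\delta\int_0^1\gamma_\mu\,d\mu\le2\delta g$ to \eqref{eq:int}.

\emph{Conclusion.} Combining these bounds with \eqref{eq:split} and \eqref{eq:first}, the triangle inequality gives
\[
g_\omega(H)\le\Big(2\sqrt{\delta g}+2\sqrt{\delta g\,\big(2+\ln(1+1/\delta)\big)}\Big)^2\le\phi(\delta)\,g .
\]
This proves the lemma. \qed

\end{document}
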